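# Sums of Non-Convex Surrogates for Simultaneously Structured Data: Sharp Sample Complexity and a Barrier for IRLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of convex surrogates cannot exploit several structures of a signal at once, whereas a sum of ranks and sparsities can. We determine what happens in between. For row-sparse low-rank matrices, the sum of a Schatten-$p$ and a row-wise $\ell_p$ penalty attains the optimal sample complexity if and only if $p\le 2/3$. Every larger exponent loses a polynomial factor, which we identify. This is a special case of one formula for arbitrary concave surrogates, which also covers sparse tensors in tree formats. We then show that the iteratively reweighted least squares (IRLS) method of Kümmerle and Maly does not realize this gain in high dimensions. On tall $n_1\times n_2$ matrices it stagnates unless the number of Gaussian measurements is at least of order $n_1$, however sparse the ground truth is.

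## 1 Introduction

Consider the recovery of a matrix $X_\star\in\mathbb R^{n_1\times n_2}$ from $m\ll n_1n_2$ linear observations
$$y=\mathcal A(X_\star)\in\mathbb R^m .$$
If $X_\star$ has rank $r$, nuclear norm minimization succeeds with about $r(n_1+n_2)$ Gaussian observations. If $X_\star$ has $s$ non-zero rows, minimizing the sum of row norms succeeds with about $sn_2$, up to a logarithm. In blind deconvolution or hyperspectral imaging both structures are present, and only about $r(s+n_2)$ degrees of freedom remain.

The obvious way to use both structures is to add two penalties. Oymak et al. [OJF+15] settled the two extreme cases. A sum of the two norms is no better, in order of magnitude, than the better norm alone. A sum of rank and row-sparsity is optimal, but it is discontinuous.

Kümmerle and Maly [KM23] therefore proposed to add continuous *non-convex* surrogates and to minimize the sum by IRLS. They proved quadratic convergence at near-optimal sample complexity, provided that an iterate enters a small neighborhood of $X_\star$. Two global questions remain. Which sums of non-convex surrogates single out $X_\star$ from few observations? And does IRLS ever reach that neighborhood?

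### 1.1 Contribution

We address both questions.

(i) In Theorem 2.1 we show that the sum of the Schatten-$p$ and row-wise $\ell_p$ penalties has sample complexity
$$rn_2+rs\,\min\{n_1/s,\;n_2/r\}^{(3-2/p)_+},$$
up to absolute constants and an additive term $s\log(en_1/s)$. For $p\le2/3$, a restricted isometry property implies global, stable and robust recovery. For $p>2/3$, no choice of weights or of measurement operator avoids the loss.

(ii) In Theorem 2.4 we give the sample complexity of *every* sum of concave surrogates, for well-conditioned matrices and tensors in tree formats. The constants do not depend on the surrogates. Exponents $p_e$ on the edges of the tree are sample-optimal exactly if the numbers $p_e/(2-p_e)$ form a fractional matching.

(iii) In Theorem 2.7 we answer the question of global convergence left open in [KM23] in the negative. For $m\le cn_1$, that algorithm and all its $\ell_p$ variants keep a relative error of at least $0.99$ forever, for every ground truth of the targeted rank. This range includes instances that convex minimization solves.

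### 1.2 Related Work

**Sparse and Low-Rank Recovery.** The convex lower bound of [OJF+15] was sharpened and extended to tensors in [MHWG14, KSJ19]. These bounds concern norms, which is the case $p=1$ below. Optimal sampling under mixed priors is still described as challenging in the survey [CMR26]. One can leave the class of sums and use a joint regularizer [ROV14, GPY19], or a suitably initialized thresholding method [LWB18, EKPU23].

Non-convex penalties for several structures appear in [GTRK16, Che18, YWHK22]. To our knowledge, the sample complexity of their sums was not known. For a single structure, passing from $\ell_1$ to $\ell_p$ affects only constants and logarithms [FPRU10], so the transition at $2/3$ is specific to simultaneous structures.

Our upper bound combines the block decomposition of compressed sensing [CRT06] with hierarchical truncation [Gra10] and covering arguments for tensor formats [RSS17]. Approximation rates under Schatten conditions on unfoldings go back to [SU14]. Our lower bound applies the least-norm comparison behind [OJF+15] inside a subspace of intermediate complexity.

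**Iteratively Reweighted Least Squares.** Non-convex IRLS converges superlinearly near the solution [DDFG10, KMV21, KM23]. Rates for the nuclear norm are studied in [KMS26]. In [ABH19], IRLS for $\ell_1$-minimization is shown to fail on specially constructed matrices. The failure proved here occurs for typical Gaussian operators and comes from adding two weight operators.

### 1.3 Notation

We write $\sigma_i(X)$ and $\rho_i(X)$ for the $i$-th largest singular value and row norm of $X$, padded with zeros. The operator norm is $\|X\|$, and $P_T$ sets all rows outside $T$ to zero. The set $\mathcal M_{r,s}$ consists of the matrices with rank at most $r$ and at most $s$ non-zero rows.

An operator $\mathcal A$ is *Gaussian* if its entries are i.i.d. $\mathcal N(0,1/m)$. It has the *$(r,s)$-RIP* if $\frac12\|Z\|_F^2\le\|\mathcal A(Z)\|_2^2\le\frac32\|Z\|_F^2$ on $\mathcal M_{r,s}$.

## 2 Sums of Surrogates for Sparse and Low-Rank Reconstruction

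### 2.1 How Much Non-Convexity Is Needed

Let $1\le r\le\min\{s,n_2\}$, $s\le n_1$ and $0<p\le1$. We consider
$$\mathcal F_p(X)=r^{p/2-1}\sum_i\sigma_i(X)^p+s^{p/2-1}\sum_i\rho_i(X)^p ,$$
and measure the model error by
$$\beta_p(X)^p=r^{p/2-1}\sum_{i>r}\sigma_i(X)^p+s^{p/2-1}\sum_{i>s}\rho_i(X)^p .$$
A matrix in $\mathcal M_{r,s}$ is *flat* if it has $r$ equal non-zero singular values and $s$ equal non-zero row norms. Such matrices exist, since equal-norm tight frames do. Put
$$K=\min\{n_1/s,\;n_2/r\},\qquad m_p=\max\{rn_2,\;rsK^{(3-2/p)_+}\}.$$

**Theorem 2.1 (Critical Exponent).** *There is an absolute constant $C$ such that the following holds.*

1. *Let $\mathcal A$ be Gaussian with $m\ge C(m_p+s\log(en_1/s))$. With probability at least $1-4e^{-m/32}$, all matrices $X,X_\star$ with $\mathcal F_p(X)\le\mathcal F_p(X_\star)$ satisfy*
$$\|X-X_\star\|_F\le\max\{\beta_p(X_\star),\;4\|\mathcal A(X-X_\star)\|_2\}.\tag{2.1}$$
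2. *If $p\le2/3$, the same conclusion holds for every $\mathcal A$ with the $(Cr,Cs)$-RIP.*
3. *Let $\mathcal A$ be any linear operator with $m<m_p/4$. Then there are a flat $X_\star\in\mathcal M_{r,s}$ and a matrix $Z$ with $\mathcal A(Z)=\mathcal A(X_\star)$ such that both summands of $\mathcal F_p$ are strictly smaller at $Z$ than at $X_\star$.*

By (2.1), every $X_\star\in\mathcal M_{r,s}$ is the unique minimizer of $\mathcal F_p$ subject to $\mathcal A(X)=y$. Under noise of norm $\epsilon$, minimizing subject to $\|\mathcal A(X)-y\|_2\le\epsilon$ gives error at most $8\epsilon$. Neither the norm of $\mathcal A$ nor the conditioning of $X_\star$ enters.

For $p=1$, the number $m_p$ has the order $\min\{r(n_1+n_2),sn_2\}$ of the convex barrier. For $p\le2/3$ it has the order $r(s+n_2)$.

The exponent has a simple origin. Matrices of rank $\lambda r$ with $\lambda s$ non-zero rows have about $\lambda^2rs$ parameters. They can therefore fit the data with relative norm $\sqrt{m/(\lambda^2rs)}$. Relative to a flat $X_\star$, both quasi-norms of such a fit are at most about $\lambda^{1/p-3/2}\sqrt{m/(rs)}$. Spreading out in both structures at once thus pays off exactly if $p>2/3$.

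### 2.2 Sample Complexity of Arbitrary Concave Surrogates

We now allow tensors $X\in\mathbb R^{n_1\times\dots\times n_d}$ with several structures.

**Definition 2.2.** A *format* is a tree with leaves $1,\dots,d$ and at least one inner vertex, together with a set $E$ of $\ell\ge1$ *penalized* edges. The set $E$ contains all *inner edges*, i.e., those joining two inner vertices.

- An inner edge $e$ splits the modes into two groups. We let $\sigma^e(X)$ list the singular values of the corresponding unfolding.
- For the edge $e$ at leaf $j$, we let $\sigma^e(X)$ list the Frobenius norms of the $n_j$ slices in mode $j$, in non-increasing order.

For $\mathbf k\in[1,\infty)^E$, let $\mathcal M_{\mathbf k}$ be the set of $X$ such that $\sigma^e(X)$ has at most $k_e$ non-zero entries for each $e\in E$. On an unpenalized edge at leaf $j$ we always set $k_e=n_j$.

Root the tree at an inner vertex $v$. Put $c_v(e)=\min\{k_e,n_j\}$ for the edge at leaf $j$. For an inner edge put $c_v(e)=\min\{k_e,\prod_fc_v(f)\}$, where $f$ runs over the edges directly below $e$. Finally, let
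$$N_v(\mathbf k)=\prod_{e\ni v}c_v(e),\qquad N(\mathbf k)=\max_vN_v(\mathbf k),\qquad \mathcal E(\mathbf k)=\sum_{e\in E\text{ at a leaf }j}k_e\log(1+n_j/k_e).$$

Up to constants, $N(\mathbf k)$ counts the degrees of freedom of $\mathcal M_{\mathbf k}$, and $\mathcal E(\mathbf k)$ accounts for the choice of supports.

The set $\mathcal M_{r,s}$ corresponds to the path $1-a-b-2$ with penalized edges $1a$ and $ab$. In this case
$$N_a=\min\{s,n_1\}\min\{r,n_2\},\qquad N_b=\min\{r,s,n_1\}\,n_2.\tag{2.2}$$

**Definition 2.3.** A *surrogate* is a continuous, concave, non-decreasing function $\phi\not\equiv0$ on $[0,\infty)$ with $\phi(0)=0$. Given surrogates $(\phi_e)_{e\in E}$, put $\Phi_e(X)=\sum_i\phi_e(\sigma_i^e(X))$.

For $X_\star\ne0$ and $\tau\in(0,1]$, let $k_e(\tau)\ge1$ be the unique solution $k$ of
$$k\,\phi_e\big(\tau\|X_\star\|_F/\sqrt k\big)=\Phi_e(X_\star),$$
and define
$$m_\star=\sup_{0<\tau\le1}\tau^2N(\mathbf k(\tau)).\tag{2.3}$$
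Let $k^\star_e$ be the number of non-zero entries of $\sigma^e(X_\star)$, and let
$$\kappa=\max_{e\in E}\frac{\|X_\star\|_F}{\sqrt{k_e^\star}\,\sigma^e_{k_e^\star}(X_\star)}\ge1 .$$
We call $X_\star$ *flat* if $\kappa=1$.

Thus $k_e(\tau)$ is the rank or sparsity that a competitor of relative norm $\tau$ can afford.

**Theorem 2.4 (Sample Complexity).** *There are $c,C>0$, depending only on the tree, such that the following holds for all surrogates, every fixed $X_\star\neq0$ and Gaussian $\mathcal A$.*

1. *Let $m\le c\,m_\star$. With probability at least $1-2e^{-cm_\star}$, there is a $Z$ with $\mathcal A(Z)=\mathcal A(X_\star)$, $\|Z\|_F\le\frac12\|X_\star\|_F$, and $\Phi_e(Z)\le\Phi_e(X_\star)$ for all $e\in E$.*
2. *Let $m\ge C\kappa^2(m_\star+\mathcal E(\mathbf k^\star))$ and $\mathcal F=\sum_e\Phi_e/\Phi_e(X_\star)$. With probability at least $1-4e^{-m/32}$, every $X$ with $\mathcal F(X)\le\mathcal F(X_\star)$ satisfies $\|X-X_\star\|_F\le4\|\mathcal A(X-X_\star)\|_2$.*

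In the first case, no non-decreasing function of the $\Phi_e$ has $X_\star$ as its unique feasible minimizer, even if it is tuned with knowledge of $X_\star$. In the second case, a weighted sum does.

**Corollary 2.5.** *Let $X_\star\in\mathcal M_{r,s}$ be flat with $\|X_\star\|_F=1$, and let $\varphi$ be a surrogate with $\varphi(1)=1$. For the penalties $\sum_i\varphi(\sqrt r\sigma_i)$ and $\sum_i\varphi(\sqrt s\rho_i)$, and with the convention $\varphi^{-1}(1)=1$,*
$$m_\star=\max\Big\{rn_2,\;rs\sup_{1\le\lambda\le K}\lambda^3\varphi^{-1}(1/\lambda)^2\Big\}.$$
*In particular, $m_\star=O(r(s+n_2))$ uniformly in $r,s,n_1,n_2$ if and only if $\inf_{0<t\le1}\varphi(t)/t^{2/3}>0$. Moreover, $m_\star\ge\min\{rn_1,sn_2\}/\varphi'(0)^2$.*

Hence SCAD, MCP, capped $\ell_1$ and $\log(1+t/\epsilon)$ with fixed shape parameters improve on the convex barrier by at most a constant factor.

**Corollary 2.6.** *Assume that no vertex of degree two lies on two inner edges, which would duplicate an unfolding. Let $\phi_e(t)=t^{p_e}$ with $p_e\in(0,1]$. If*
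$$\sum_{e\in E,\;e\ni v}\frac{p_e}{2-p_e}\le1\qquad\text{for every inner vertex }v,\tag{2.4}$$
*then $m_\star=N(\mathbf k^\star)$ for every flat $X_\star$. Otherwise $m_\star/N(\mathbf k^\star)$ is unbounded over flat tensors of growing size.*

For a common exponent $p$, mode sizes $n$, ranks $r\le n$ and flat signals, (2.3) evaluates as follows.

| Structure | $m_\star$ | Critical $p$ |
|---|---|---|
| rank $r$, with $s$ non-zero rows and columns | $rs(n/s)^{(3-2/p)_+}$ | $2/3$ |
| tensor train, $d\ge3$ | $nr^2\big(n^{\lfloor(d-1)/2\rfloor}/r\big)^{(3-2/p)_+}$ | $2/3$ |
| Tucker, $d\ge3$ | $\max\{rn,\;r^d(n/r)^{(d+1-2/p)_+}\}$ | $2/(d+1)$ |

At $p=1$, the last row gives the bound $rn^{d-1}$ of [MHWG14].

### 2.3 Stagnation of IRLS

We return to matrices. A *weight profile* is a non-increasing function $w:[0,\infty)\to(0,1]$ such that $w=1$ on $[0,1]$ and $t^2w(t)$ is non-decreasing. The standard examples are $w(t)=\max\{1,t\}^{p-2}$ with $0\le p\le1$.

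For a matrix $X$ and $\varepsilon,\delta>0$, define the weight operator $W_{X,\varepsilon,\delta}(Z)=LZR+DZ$, where
$$L=w\big(\sqrt{XX^*}/\varepsilon\big)^{1/2},\qquad R=w\big(\sqrt{X^*X}/\varepsilon\big)^{1/2},\qquad D=\operatorname{diag}\big(w(\|X_{i,:}\|_2/\delta)\big).$$

**Algorithm 1.** Given $\tilde r$ and $\tilde s$, set $W_0=\mathrm{Id}$ and $\varepsilon_0=\delta_0=\infty$. For $k=1,2,\dots$:

1. Compute $X^{(k)}=\arg\min\{\langle X,W_{k-1}(X)\rangle:\mathcal A(X)=y\}$.
2. Set $\varepsilon_k=\min\{\varepsilon_{k-1},\sigma_{\tilde r+1}(X^{(k)})\}$ and $\delta_k=\min\{\delta_{k-1},\rho_{\tilde s+1}(X^{(k)})\}$.
3. Set $W_k=W_{X^{(k)},\varepsilon_k,\delta_k}$.

For $p=0$ this is the algorithm of [KM23].

**Theorem 2.7 (Stagnation).** *There is an absolute constant $c>0$ with the following property. Let $\mathcal A$ be Gaussian and*
$$1/c\le n_2\le cn_1,\qquad\tilde r\le cn_2,\qquad\tilde s\le cn_1,\qquad m\le cn_1 .$$
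*With probability at least $1-4e^{-cn_1}$, for every weight profile, every $y\ne0$ and every $k\ge1$,*
$$\|X^{(k)}\|\le2\|X^{(1)}\|_F/\sqrt{n_2}.$$
*In particular, if $y=\mathcal A(X_\star)$ with $\operatorname{rank}X_\star\le\tilde r$, then $\|X^{(k)}-X_\star\|_F\ge0.99\|X_\star\|_F$ for all $k$.*

For example, take $r=1$ and $s=n_2=n_1^{1/4}$. Minimizing $\mathcal F_{2/3}$ then needs $O(n_1^{1/4}\log n_1)$ observations, and minimizing the convex function $\mathcal F_1$ needs $O(n_1^{1/2})$. Algorithm 1 needs $\Omega(n_1)$.

The reason is that each weight acts as a ridge penalty for the other. Even if the sparsity weight vanishes on the true support, the sum of the weights only drops from $2$ to $1$ there. This amplifies the signal too little to make it dominate the spectrum, so the low-rank weight never becomes small. The local theorem of [KM23] is not contradicted, because its neighborhood is never entered.

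## 3 Conclusion, Limitations and Future Work

**Conclusion.** Non-convexity alone does not let a sum of surrogates exploit several structures optimally. Formula (2.3) says how much is needed, and for sparse low-rank matrices the borderline is $t^{2/3}$. Whether a descent method profits is a separate matter, and the self-balancing IRLS method does not.

**Limitations and Future Work.** Theorems 2.1 and 2.4 describe global minimizers and sublevel sets. They do not provide an efficient algorithm. The two bounds in Theorem 2.4 differ by the factor $\kappa^2$ and the support term $\mathcal E$.

The constant in Theorem 2.7 is very small, so the theorem says nothing about the moderate dimensions in which [KM23] reports good performance. It also does not exclude other balancing or smoothing rules. Multiplying the two weights, or using profiles that decay faster than $t^{-2}$, are natural candidates.

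# Supplementary Material

Appendix A proves the main results. Appendix B proves the technical lemmas used there.

## A Proofs

### A.1 Proof of Theorem 2.4

In this subsection, constants depend only on the tree. We begin with some elementary facts.

The inequalities of Weyl and Mirsky [Bha97] state that
$$\sigma^e_{i+j-1}(X+Y)\le\sigma_i^e(X)+\sigma^e_j(Y),\qquad\|\sigma^e(X)-\sigma^e(Y)\|_2\le\|X-Y\|_F.\tag{A.1}$$
Both also hold for sorted slice norms. In particular, $\mathcal M_{\mathbf k}+\mathcal M_{\mathbf k'}\subset\mathcal M_{\mathbf k+\mathbf k'}$. The functions $N$ and $\mathcal E$ are monotone. For $t\ge1$ they satisfy $N(t\mathbf k)\le t^\ell N(\mathbf k)$ and $\mathcal E(t\mathbf k)\le t\,\mathcal E(\mathbf k)$.

For a surrogate, $\phi(t)/t$ is positive and non-increasing. Hence $k\mapsto k\phi(\tau/\sqrt k)$ increases strictly to infinity. By Jensen's inequality,
$$\sum_i\phi(z_i)\le k\,\phi(\|z\|_2/\sqrt k)\quad\text{if $z\ge0$ has at most $k$ non-zero entries.}\tag{A.2}$$

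After rescaling we assume $\|X_\star\|_F=1$ and $\Phi_e(X_\star)=1$. Then $\phi_e(1)\le1$, because $\phi_e(t)\ge t^2\phi_e(1)$ on $[0,1]$. So $k_e(\tau)\ge1$ is well defined by $k\phi_e(\tau/\sqrt k)=1$. Concavity and (A.2) give
$$k_e(\tau)\le k_e(\theta\tau)\le\theta^{-2}k_e(\tau)\quad(0<\theta\le1),\qquad k_e(1)\le k_e^\star.\tag{A.3}$$

The first lemma collects the geometry of $\mathcal M_{\mathbf k}$. It is proved in Appendix B.1.

**Lemma A.1.** *Let $\mathbf k$ be integer-valued.*

1. *The set $\mathcal M_{\mathbf k}$ contains a subspace of dimension $N(\mathbf k)$.*
2. *Every $H$ is within distance $\sum_{e\in E}\big(\sum_{i>k_e}\sigma_i^e(H)^2\big)^{1/2}$ of a point of $\mathcal M_{\mathbf k}$.*
3. *The Gaussian width $\omega$ of the unit vectors in $\mathcal M_{\mathbf k}$ satisfies $\omega^2\le C(N(\mathbf k)+\mathcal E(\mathbf k))$.*

Fix $\Lambda=2\ell+7$. The next lemma approximates at all scales at once. Its errors are summable across scales, which is why no logarithm appears and why the endpoint $p=2/3$ is included.

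**Lemma A.2.** *If $\Phi_e(H)<\Lambda$ for all $e\in E$, there are $H_j\in\mathcal M_{2\Lambda\mathbf k(2^{-j})}$ with*
$$\sum_{j\ge0}2^j\|H-H_j\|_F\le4\ell\sqrt\Lambda .$$

*Proof.* Fix $e$, drop it from the notation, and put $z=\sigma^e(H)$. For $l\ge0$ let $b_l=2^l\phi(z_{\Lambda2^l})$. Since $z$ is non-increasing and $\sum_i\phi(z_i)<\Lambda$, we have $b_l<1$ and $\sum_lb_l\le2$.

For $2^l\ge k(1)$, let $t_l>0$ be the smallest number with $\phi(2^{-l/2}t_l)=2^{-l}$. Since $b_l<1$, we have $z_{\Lambda2^l}<2^{-l/2}t_l$. Concavity then gives $z_{\Lambda2^l}\le b_l2^{-l/2}t_l$. So the entries of $z$ with indices in $(\Lambda2^l,\Lambda2^{l+1}]$ have Euclidean norm at most $\sqrt\Lambda\,b_lt_l$.

Let $l_j$ be the least integer with $2^{l_j}\ge k(2^{-j})$. For $l\ge l_j$ we have $2^l\phi(2^{-j}2^{-l/2})\ge1$, and hence $t_l\le2^{-j}$. Therefore
$$\sum_{j\ge0}2^j\Big(\sum_{i>\Lambda2^{l_j}}z_i^2\Big)^{1/2}\le\sqrt\Lambda\sum_{l\ge l_0}b_l\sum_{j:\,2^jt_l\le1}2^jt_l\le4\sqrt\Lambda .$$
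As $2^{l_j}\le2k(2^{-j})$, the claim follows from Lemma A.1(2). ∎

Put $\mathcal L_j=\mathcal M_{4\Lambda\mathbf k(2^{-j})}$. We call $\mathcal A$ *regular at level $J$* if
$$\|\mathcal A(Z)\|_2\ge\tfrac12\|Z\|_F\ \text{ on }\mathcal L_J,\qquad\|\mathcal A(Z)\|_2\le2^{j-J+2}\|Z\|_F\ \text{ on }\mathcal L_j\text{ for all }j\ge J .$$

**Lemma A.3.** *If $\mathcal A$ is regular at level $J$ and $\Phi_e(H)<\Lambda$ for all $e\in E$, then*
$$\|H\|_F\le2\|\mathcal A(H)\|_2+100\,\ell\sqrt\Lambda\,2^{-J}.$$

*Proof.* Take $H_j$ from Lemma A.2 and let $d_j=\|H-H_j\|_F$. We have $H-H_J=\sum_{j>J}(H_j-H_{j-1})$ with $H_j-H_{j-1}\in\mathcal L_j$. Hence
$$\|\mathcal A(H-H_J)\|_2\le\sum_{j>J}2^{j-J+2}(d_j+d_{j-1})\le12\cdot2^{-J}\sum_j2^jd_j .$$
Insert this into
$$\|H\|_F\le2\|\mathcal A(H_J)\|_2+d_J\le2\|\mathcal A(H)\|_2+2\|\mathcal A(H-H_J)\|_2+d_J.\qquad∎$$

**Lemma A.4.** *A Gaussian $\mathcal A$ with $m\ge C4^J(m_\star+\mathcal E(\mathbf k(1)))$ is regular at level $J$ with probability at least $1-4e^{-m/32}$.*

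*Proof.* By Lemma A.1(3), (2.3) and (A.3), the unit vectors of $\mathcal L_j$ have width $\omega_j$ with $\omega_j^2\le C'4^j(m_\star+\mathcal E(\mathbf k(1)))$. For large $C$ this gives $\omega_j+1\le2^{j-J}\sqrt m/4$.

By Gordon's theorem [Gor88, Ver18], with probability at least $1-2e^{-t^2/2}$, all these unit vectors satisfy $|\|\mathcal A(Z)\|_2-1|\le(\omega_j+1+t)/\sqrt m$. Take $t=2^{j-J}\sqrt m/4$ and a union bound over $j\ge J$. ∎

*Proof of Theorem 2.4.* 1.) Choose $\tau$ with $\tau^2N(\mathbf k(\tau))\ge m_\star/2$. By Lemma A.1(1), applied to $\lfloor\mathbf k(\tau)\rfloor$, there is a subspace $U\subset\mathcal M_{\mathbf k(\tau)}$ whose dimension $q$ satisfies $\tau^2q\ge2^{-\ell-1}m_\star$. For small $c$ we thus have $m\le\tau^2q/64$.

By the standard Gaussian bounds, with probability at least $1-2e^{-\tau^2q/128}$,
$$\sigma_m(\sqrt m\,\mathcal A|_U)\ge\sqrt q/2\qquad\text{and}\qquad\sqrt m\,\|\mathcal A(X_\star)\|_2\le\tau\sqrt q/4 .$$
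The least-norm solution $Z\in U$ of $\mathcal A(Z)=\mathcal A(X_\star)$ then has $\|Z\|_F\le\tau/2$. By (A.2), $\Phi_e(Z)\le1$ for all $e$.

2.) Let $J$ be minimal with $2^J\ge200\ell\sqrt\Lambda\,\kappa$. By Lemma A.4 we may assume that $\mathcal A$ is regular at level $J$. Let $\mathcal F(X)\le\mathcal F(X_\star)$, $H=X-X_\star$ and $h=\|H\|_F>0$.

Fix $e$ and write $k=k_e^\star$, $a=\sigma^e(X_\star)$, $x=\sigma^e(X)$. Concavity, the bound $k\phi_e(a_k)\le1$ and (A.1) give
$$\sum_{i\le k}\big(\phi_e(a_i)-\phi_e(x_i)\big)\le\frac{\phi_e(a_k)}{a_k}\sum_{i\le k}|a_i-x_i|\le\frac{h}{\sqrt k\,a_k}\le\kappa h .$$
The left-hand side is also at most $1$. Summing over all edges and using $\mathcal F(X)\le\mathcal F(X_\star)$, we obtain for each $e$
$$\sum_{i>k}\phi_e(x_i)\le\ell\min\{1,\kappa h\}.$$

Let $H'=H/(\kappa h)$. We have $\sigma^e_{i+k}(H)\le x_i$ by (A.1), and $\phi_e(t/u)\le\phi_e(t)/\min\{1,u\}$ for $u>0$. So the indices beyond $2k$ contribute at most $\ell$ to $\Phi_e(H')$. By (A.2), the first $2k$ indices contribute at most $2k\phi_e(1/(\kappa\sqrt{k}))\le2k\phi_e(a_k)\le2$.

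Thus $\Phi_e(H')<\Lambda$ for all $e$. Lemma A.3 yields $1/\kappa\le2\|\mathcal A(H')\|_2+1/(2\kappa)$, which is $h\le4\|\mathcal A(H)\|_2$. ∎

### A.2 Proof of Corollaries 2.5 and 2.6

*Proof of Corollary 2.5.* Here $\mathbf k(\tau)=\lambda\cdot(r,s)$, where $\lambda\varphi(\tau/\sqrt\lambda)=1$. For given $\lambda\ge1$, the largest such $\tau\le1$ satisfies $\tau^2=\lambda\varphi^{-1}(1/\lambda)^2$. By (A.3), $\tau^2\lambda$ is non-increasing in $\lambda$.

In (2.2), evaluated at $(\lambda r,\lambda s)$, the ratio $N_b/\lambda$ is non-increasing. So $\tau^2N_b$ is maximal at $\lambda=1$, with value $rn_2$. Moreover, $N_a=\lambda^2rs$ for $\lambda\le K$, and $N_a/\lambda$ is non-increasing for $\lambda\ge K$. This proves the formula.

The supremum is bounded uniformly in $K$ exactly if $\varphi^{-1}(x)=O(x^{3/2})$. Taking $s=n_2$ and $K\to\infty$ shows that this condition is necessary. The last claim follows from $\lambda=K$ and $\varphi^{-1}(x)\ge x/\varphi'(0)$. ∎

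*Proof of Corollary 2.6.* Put $\alpha_e=p_e/(2-p_e)$ on $E$ and $\alpha_e=0$ otherwise. For flat $X_\star$ we have $k_e(\tau)=\lambda^{\alpha_e}k_e^\star$ with $\lambda=\tau^{-2}$. The rank across an inner edge is at most the product of the $k_f^\star$ directly below it, so $c_v(e)=k_e^\star$ at $\mathbf k^\star$. Hence
$$N_v(\mathbf k(\tau))\le\lambda^{\sum_{e\ni v}\alpha_e}N_v(\mathbf k^\star),\tag{A.4}$$
and (2.4) implies $m_\star=N(\mathbf k^\star)$.

Now let (2.4) fail at $v$, and fix an integer $\lambda\ge2$. If $\deg v\ge3$, mark one leaf in each branch at $v$. If $\deg v=2$, mark only one leaf, adjacent to $v$.

Let $X_\star$ be the Kronecker product of the diagonal tensor $\sum_{i\le q}e_i\otimes\dots\otimes e_i$ on the marked modes and, for each branch, the diagonal tensor of size $\lambda$ on all modes of that branch. Pad every mode with zeros to $\lambda$ times its length. This tensor is flat.

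A penalized edge $e$ joining $v$ to a leaf $j$ has $n_j=\lambda k_e^\star$. An inner edge $e\ni v$ has an edge $f$ directly below it with $k_f^\star\ge\lambda k_e^\star$. So (A.4) is an equality at $v$.

For fixed $\lambda$ and large $q$ we also have $N(\mathbf k^\star)=N_v(\mathbf k^\star)$. Indeed, if $\deg v\ge3$, then $N_v\ge q^3$ and $N_u=O(q^2)$ for $u\ne v$. If $\deg v=2$, then $N_v\ge q$ and $N_u=O(1)$. Hence $m_\star/N(\mathbf k^\star)\ge\lambda^{\sum_{e\ni v}\alpha_e-1}$, which is unbounded in $\lambda$. ∎

### A.3 Proof of Theorem 2.1

We apply Lemmas A.2–A.4 with $\ell=2$ and $\phi_e(t)=k_e^{p/2-1}t^p$, where $(k_e)=(r,s)$. These are the normalized surrogates of a flat matrix. Thus $\mathbf k(\tau)=\tau^{-2p/(2-p)}(r,s)$, and $m_\star=m_p$ by Corollary 2.5. Let $J$ be minimal with $2^J\ge200\ell\sqrt\Lambda$.

We first show that regularity at level $J$ implies (2.1). Let $H=X-X_\star$, and assume that $h=\|H\|_F$ exceeds $\beta=\beta_p(X_\star)$. Fix $e$ and write $k=k_e$, $a=\sigma^e(X_\star)$, $x=\sigma^e(X)$. Then
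$$\sum_{i\le k}(a_i^p-x_i^p)\le\sum_{i\le k}|a_i-x_i|^p\le k^{1-p/2}h^p.$$
So $\mathcal F_p(X)\le\mathcal F_p(X_\star)$ gives $\sum_{i>k}\phi_e(x_i)\le\ell h^p+\beta^p$. Since $\sigma^e_{2i-1}(H)\le a_i+x_i$,
$$\Phi_e(H)\le2h^p+2\sum_{i>k}\big(\phi_e(a_i)+\phi_e(x_i)\big)\le(2\ell+6)h^p .$$
Lemma A.3, applied to $H/h$, gives $h\le4\|\mathcal A(H)\|_2$.

1.) This now follows from Lemma A.4.

2.) For $p\le2/3$ we have $\mathcal L_j\subset\mathcal M_{4\Lambda2^jr,\,4\Lambda2^js}$. Let $C\ge4\Lambda2^J$. Split $Z\in\mathcal L_j$ into $2^{j-J}$ blocks of rows, and split each block into $2^{j-J}$ groups of singular triplets. This gives $4^{j-J}$ mutually orthogonal matrices in $\mathcal M_{Cr,Cs}$. By the RIP and Cauchy–Schwarz, $\|\mathcal A(Z)\|_2\le\sqrt{3/2}\,2^{j-J}\|Z\|_F$. The lower bound on $\mathcal L_J$ is immediate, so $\mathcal A$ is regular at level $J$.

3.) Let $X_0$ be flat, of unit norm, and supported on the leading $s\times r$ block. We distinguish two cases.

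- If $m_p=rs\lambda^{3-2/p}$ with $\lambda\in\{1,K\}$, let $U$ be the space of matrices supported on the leading $\lfloor\lambda s\rfloor\times\lfloor\lambda r\rfloor$ block. Obtain $X_\star$ from $X_0$ by independent random signed permutations of the rows and columns of this block.
- Otherwise $m_p=rn_2$. Put $\lambda=1$, and let $U$ be the space of matrices with columns in the range of $X_0$. Let $X_\star=X_0Q$ with $Q$ a uniformly random orthogonal matrix.

In both cases $U\subset\mathcal M_{\lambda r,\lambda s}$ and $\dim U\ge\lambda^{2/p-1}m_p/4$. Moreover, $X_\star$ is flat and isotropically distributed in $U$.

Let $Z$ be the projection of $X_\star$ onto the orthogonal complement of $U\cap\ker\mathcal A$ in $U$. Then $\mathcal A(Z)=\mathcal A(X_\star)$ and $\mathbb E\|Z\|_F^2\le m/\dim U<\lambda^{1-2/p}$. Fix a realization with $\|Z\|_F^2<\lambda^{1-2/p}$. By (A.2), each summand of $\mathcal F_p(Z)$ is at most $\lambda^{1-p/2}\|Z\|_F^p<1$. Each summand of $\mathcal F_p(X_\star)$ equals $1$. ∎

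### A.4 Proof of Theorem 2.7

The proof couples two estimates. An energy barrier keeps most weights close to one. A direct bound on the least squares step then prevents any single singular value from growing.

Let $f(t)=\int_0^tu\,w(u)\,du$ and
$$F_{\varepsilon,\delta}(X)=\varepsilon^2\sum_if(\sigma_i(X)/\varepsilon)+\delta^2\sum_if(\rho_i(X)/\delta).$$
Since $\varepsilon^2f(t/\varepsilon)=\int_0^tu\,w(u/\varepsilon)\,du$, this objective is non-decreasing in $\varepsilon$ and $\delta$, and it is at most $\|X\|_F^2$.

The next three lemmas are proved in Appendix B. For $p=0$, the first is the majorization property of [KM23].

**Lemma A.5.** *With $W=W_{X,\varepsilon,\delta}$, every $Z$ satisfies*
$$F_{\varepsilon,\delta}(Z)\le F_{\varepsilon,\delta}(X)+\tfrac12\langle Z,W(Z)\rangle-\tfrac12\langle X,W(X)\rangle .$$

**Lemma A.6.** *There is an absolute $\zeta\in(0,1)$ with the following property. For each $\eta\in(0,1)$, if $c$ is small enough, then with probability at least $1-4e^{-cn_1}$ every $Z\in\operatorname{ran}\mathcal A^*$ with $\|Z\|_F^2=n_2$ satisfies:*

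- *(P1) $\big|\frac1{n_2}\langle Z,\Delta ZB\rangle-\frac{\operatorname{tr}\Delta}{n_1}\frac{\operatorname{tr}B}{n_2}\big|\le\eta\|\Delta\|\|B\|$ for all diagonal $\Delta$ and symmetric $B$;*
- *(P2) $\|Z\|\le1+\eta$;*
- *(P3) $\|Z\|_\zeta:=\max_{|T|\le\zeta n_1}\|P_TZ\|\le10^{-4}$.*

**Lemma A.7.** *Let $a\in[0,1)$ and $b\in[0,4/5]$ be independent random variables with $\nu=\mathbb Ea+\mathbb Eb\le5\cdot10^{-7}$. Then*
$$\Big(\mathbb E\frac1{2-a-b}\Big)^{-1}-\mathbb E\log(1-a)-\mathbb E\log(1-b)\ge2+\frac{\nu^2}8 .$$

*Proof of Theorem 2.7.* Put $\nu_0=\min\{10^{-4}\zeta,\,5\cdot10^{-7}\}$. Choose $\eta$ so small that $\xi=3\sqrt\eta$ satisfies
$$\xi\le0.002,\qquad(1-\xi)^2\Big(1+\frac{\nu_0^2}{16}\Big)>1,\qquad\frac{(1+\eta)^2}{(1-\xi)^2}-1<\frac{\nu_0}2.\tag{A.5}$$
Choose $c\le\eta$ according to Lemma A.6, and assume (P1)–(P3).

The algorithm commutes with scaling $y$, so we normalize $\|X^{(1)}\|_F^2=n_2$. Every feasible $X$ has orthogonal projection $X^{(1)}$ onto $\operatorname{ran}\mathcal A^*$. In particular, $\langle X,X^{(1)}\rangle=n_2$.

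Call $(X,\varepsilon,\delta)$ *admissible* if
$$\mathcal A(X)=y,\qquad\|X\|\le2,\qquad\varepsilon\ge1-\xi,\qquad\delta\ge(1-\xi)\sqrt{n_2/n_1}.$$
For such a triple, let
$$a=\big(1-\delta^2/\|X_{i,:}\|_2^2\big)_+,\qquad b=\big(1-\varepsilon^2/\sigma_j(X)^2\big)_+,$$
where $i\le n_1$ and $j\le n_2$ are independent and uniform. Then $b\le4/5$. The quantity $\nu(X,\varepsilon,\delta)=\mathbb Ea+\mathbb Eb$ depends continuously on the triple.

*Step 1: the smoothing parameters stay large.* Let $X$ be feasible with $\|X\|\le2$. Splitting off its $\tilde r$ leading singular triplets in $\langle X,X^{(1)}\rangle$ gives
$$n_2\le2\sqrt{\tilde rn_2}+n_2\,\sigma_{\tilde r+1}(X).$$
Let $T$ index the $\tilde s$ largest rows of $X$. By (P1), $\|P_TX^{(1)}\|_F^2\le2\eta n_2$, and so
$$n_2\le2\sqrt{2\eta}\,n_2+\sqrt{n_1n_2}\,\rho_{\tilde s+1}(X).$$
Hence $\sigma_{\tilde r+1}(X)\ge1-\xi$ and $\rho_{\tilde s+1}(X)\ge(1-\xi)\sqrt{n_2/n_1}$.

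*Step 2: an admissible triple with $\nu=\nu_0$ has $F_{\varepsilon,\delta}(X)>n_2$.* Every profile satisfies $w\ge w_0$, where $w_0(t)=\max\{1,t\}^{-2}$. So it suffices to treat $w_0$. Let
$$\Delta=\operatorname{diag}\big(w_0(\|X_{i,:}\|_2/\delta)\big),\qquad B=w_0\big(\sqrt{X^*X}/\varepsilon\big),\qquad V(Z)=\Delta Z+ZB.$$
For this profile $2f(t)=w_0(t)t^2-\log w_0(t)$. Therefore
$$2F_{\varepsilon,\delta}(X)=\langle X,V(X)\rangle-\delta^2n_1\,\mathbb E\log(1-a)-\varepsilon^2n_2\,\mathbb E\log(1-b).$$

We have $V^{-1}(Z)=\int_0^\infty e^{-t\Delta}Ze^{-tB}dt$ and $B\succeq I/5$. So (P1) yields
$$\frac1{n_2}\langle X^{(1)},V^{-1}(X^{(1)})\rangle\le\mathbb E\frac1{2-a-b}+5\eta\le(1+10\eta)\,\mathbb E\frac1{2-a-b}.$$
By Cauchy–Schwarz, $n_2^2\le\langle X,V(X)\rangle\langle X^{(1)},V^{-1}(X^{(1)})\rangle$. Since $(1+10\eta)^{-1}\ge(1-\xi)^2$, Lemma A.7 and (A.5) give
$$F_{\varepsilon,\delta}(X)\ge n_2(1-\xi)^2(1+\nu_0^2/16)>n_2 .$$

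*Step 3: the least squares step.* Let $(X^{(k)},\varepsilon_k,\delta_k)$ be admissible with $\nu<\nu_0$ and $\|X^{(k)}\|_\zeta\le0.01$. We show that $X=X^{(k+1)}$ satisfies $\|X\|\le2$ and $\|X\|_\zeta\le0.01$.

By optimality, $Z=W_k(X)=LXR+DX$ lies in $\operatorname{ran}\mathcal A^*$. Since $0\prec W_k\preceq2\,\mathrm{Id}$, we have $\frac12\|Z\|_F^2\le\langle Z,X\rangle=\langle Z,X^{(1)}\rangle$. Thus $\|Z\|_F\le2\sqrt{n_2}$. By (P2) and (P3), $\|Z\|\le2.001$ and $\|Z\|_\zeta\le2\cdot10^{-4}$.

The spectra of $L$ and $R$ lie in $[0.499,1]$. Expanding both around the midpoint $\gamma=0.7495$ gives $\|LXR-\gamma^2X\|\le(1-\gamma^2)\|X\|$. By Markov's inequality and $\nu<\nu_0$, at most $\zeta n_1$ diagonal entries of $I-D$ exceed $10^{-4}$. Hence $\|(I-D)X\|\le10^{-4}\|X\|+\|X\|_\zeta$. From
$$(1+\gamma^2)X=Z-(LXR-\gamma^2X)+(I-D)X$$
we conclude that
$$1.123\,\|X\|\le2.001+\|X\|_\zeta.\tag{A.6}$$

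Now let $|T|\le\zeta n_1$. The matrix $Y=P_TX$ solves
$$DY+YR=P_TZ+P_T(I-L)XR .$$
The integral formula from Step 2 shows that the left-hand side has norm at least $0.499\|Y\|$. Since $1-w(t)^{1/2}\le(1-1/t)_+\le t/4$, we have $(I-L)^2\preceq X^{(k)}X^{(k)*}/(4\varepsilon_k)^2$. Thus $\|P_T(I-L)\|\le0.01/(4\varepsilon_k)$, and
$$0.499\,\|X\|_\zeta\le2\cdot10^{-4}+0.00251\,\|X\|.\tag{A.7}$$
Together, (A.6) and (A.7) give $\|X\|\le1.8$ and $\|X\|_\zeta\le0.0095$.

*Step 4: induction.* We claim that, for all $k$, the triple $(X^{(k)},\varepsilon_k,\delta_k)$ is admissible and satisfies
$$F_{\varepsilon_k,\delta_k}(X^{(k)})\le n_2,\qquad\nu<\nu_0,\qquad\|X^{(k)}\|_\zeta\le0.01 .$$

For $k=1$, everything except the bound on $\nu$ follows from (P2), (P3), Step 1 and $F_{\varepsilon,\delta}\le\|\cdot\|_F^2$. Let $T$ index the rows of $X^{(1)}$ with norm above $\delta_1$. Using $1-1/x\le x-1$, (P1) and (P2), we get
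$$\mathbb Ea\le\frac{\|P_TX^{(1)}\|_F^2}{n_1\delta_1^2}-\frac{|T|}{n_1}\le\frac{1+\eta}{(1-\xi)^2}-1,\qquad\mathbb Eb\le\frac{(1+\eta)^2}{(1-\xi)^2}-1 .$$
So $\nu<\nu_0$ by (A.5).

Assume the claim for $k$. Steps 3 and 1 show that the next triple is admissible and that $\|X^{(k+1)}\|_\zeta\le0.01$. Connect the two triples by a path. First move along the segment from $X^{(k)}$ to $X^{(k+1)}$, and then decrease the smoothing parameters linearly. Every triple on this path is admissible.

On the segment, the convex function $\langle X,W_k(X)\rangle$ is at most its value at $X^{(k)}$. So $F\le n_2$ there by Lemma A.5. Decreasing the smoothing parameters preserves this bound. By Step 2, $\nu$ never equals $\nu_0$ along the path, and by continuity it stays below $\nu_0$. This completes the induction and proves the first assertion.

Finally, let $y=\mathcal A(X_\star)$, so that $\|X^{(1)}\|_F\le\|X_\star\|_F$. Let $P$ be the projection onto the row space of $X_\star$. Then
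$$\|X^{(k)}-X_\star\|_F\ge\|X_\star\|_F-\|X^{(k)}P\|_F\ge\big(1-2\sqrt{\tilde r/n_2}\big)\|X_\star\|_F\ge0.99\|X_\star\|_F.\qquad∎$$

## B Technical Addendum

### B.1 Proof of Lemma A.1

1.) Root the tree at a vertex $v$ with $N_v=N$. Working upwards from the leaves, choose spaces $U_e$ of dimension $c_v(e)$. At a leaf, take a coordinate subspace. At an inner edge, take a subspace of $\bigotimes_fU_f$, where $f$ runs over the edges directly below $e$. Then $\bigotimes_{e\ni v}U_e\subset\mathcal M_{\mathbf k}$.

2.) We follow [Gra10]. Root the tree at an inner vertex. For $e\in E$, let $P_e$ be the orthogonal projection, acting on the modes below $e$, onto the $k_e$ leading singular vectors or the $k_e$ largest slices of $H$. Apply all $P_e$ to $H$, with edges closer to the root first, and call the result $H'$.

Each projection applied after $P_e$ acts on only one side of $e$. If $e$ is a leaf edge, it does not act on that leaf's mode. Hence $H'\in\mathcal M_{\mathbf k}$. Telescoping gives $\|H-H'\|_F\le\sum_e\|H-P_eH\|_F$.

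3.) Let $q_e=\min\{k_e,n_j\}$ for the edge at leaf $j$. For an inner edge, let $q_e$ be the largest rank of its unfolding on $\mathcal M_{\mathbf k}$. Root the tree at any inner vertex, and let $X\in\mathcal M_{\mathbf k}$ have unit norm.

For a leaf edge, let $U_e$ be a $q_e$-dimensional coordinate subspace covering the non-zero slices of $X$. For an inner edge, let $U_e$ be the column space of the unfolding on the side below $e$. Then $U_e\subset\bigotimes_fU_f$. Since the root was arbitrary, induction shows that $q_e\le c_u(e)$ for every inner vertex $u$.

Express an orthonormal basis of each $U_e$ in the product basis below it, and pad with zeros. For fixed coordinate subspaces, this writes $X$ as a multilinear function of one matrix for each inner vertex $u$, the one at the root being a column. This matrix has operator norm at most $1$ and $\prod_{e\ni u}q_e\le N(\mathbf k)$ entries. On arbitrary matrices of operator norm at most $1$, the multilinear function has Frobenius norm at most $1$.

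Suppose there are $n$ inner vertices, and let $G$ be a standard Gaussian tensor. The supremum of the multilinear form $\langle G,X\rangle$ over these unit balls is at most twice its maximum over a product of $\frac1{2n}$-nets. This product has at most $(1+4n)^{nN(\mathbf k)}$ points. There are at most $e^{3\mathcal E(\mathbf k)}$ choices of coordinate subspaces. The claim follows from the bound $\sqrt{2\log M}$ for the expected maximum of $M$ centered Gaussians of variance at most one. ∎

### B.2 Proof of Lemma A.5

Since $w$ is non-increasing,
$$f(t)\le f(u)+\tfrac12w(u)(t^2-u^2)\qquad(t,u\ge0).\tag{B.1}$$
Applied row by row, this handles the sparsity part.

For the spectral part, scale to $\varepsilon=1$. Put $w_i=w(\sigma_i(X))$ and $Y=L^{1/2}ZR^{1/2}$. The $i$-th singular value of both $L^{-1/2}$ and $R^{-1/2}$ is $w_i^{-1/4}$. Horn's product inequality [Bha97] therefore gives
$$\prod_{i\le j}\sigma_i(Z)\le\prod_{i\le j}w_i^{-1/2}\sigma_i(Y)\qquad\text{for all }j\le\min\{n_1,n_2\}.$$
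The function $u\mapsto f(e^u)$ is increasing and convex, because $t^2w(t)$ is non-decreasing. By weak majorization and (B.1),
$$\sum_if(\sigma_i(Z))\le\sum_if\big(w_i^{-1/2}\sigma_i(Y)\big)\le\sum_if(\sigma_i(X))+\tfrac12\|Y\|_F^2-\tfrac12\sum_iw_i\sigma_i(X)^2 .$$
Finally, $\|Y\|_F^2=\langle Z,LZR\rangle$ and $\sum_iw_i\sigma_i(X)^2=\langle X,LXR\rangle$. ∎

### B.3 Proof of Lemma A.6

For a unit vector $z\in\mathbb R^m$, the matrix $G_z=\sqrt m\,\mathcal A^*(z)$ is standard Gaussian. Fix a small $\theta>0$.

For fixed $z$ and fixed $\Delta,B$ of norm at most one, Bernstein's inequality gives
$$|\langle G_z,\Delta G_zB\rangle-\|z\|_2^2\operatorname{tr}\Delta\operatorname{tr}B|\le\theta n_1n_2$$
with probability at least $1-2e^{-c'\theta^2n_1n_2}$. The expression inside the absolute value is quadratic in $z$ and linear in each of $\Delta$ and $B$. So the supremum of the left-hand side is at most four times its maximum over $\frac14$-nets.

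The product of these nets has at most $9^{m+n_1+n_2^2}\le9^{3cn_1n_2}$ points. For small $c$, the bound thus holds uniformly, with $4\theta$ in place of $\theta$, with probability at least $1-2e^{-cn_1}$. Taking $\Delta$ and $B$ to be identities gives $\|G_z\|_F^2=(1\pm4\theta)n_1n_2$. Normalizing $G_z$ yields (P1) if $\theta$ is small compared with $\eta$.

For fixed $T$, the quantity $\sup_z\|P_TG_z\|$ is the spectral norm of a standard Gaussian $m\times|T|\times n_2$ tensor. By the Sudakov–Fernique inequality and Gaussian concentration [Ver18], it exceeds $\sqrt m+\sqrt{|T|}+\sqrt{n_2}+t$ with probability at most $e^{-t^2/2}$. Taking all rows and $t=\theta\sqrt{n_1}$ gives (P2).

Next take $t=2\sqrt{\zeta n_1\log(e/\zeta)}$ and a union bound over the at most $(e/\zeta)^{\zeta n_1}$ sets with $|T|\le\zeta n_1$. This gives
$$\|Z\|_\zeta\le\frac{2\sqrt c+3\sqrt{\zeta\log(e/\zeta)}}{\sqrt{1-4\theta}} .$$
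For a small absolute $\zeta$ and small $c$, this is (P3). Each of the last two events fails with probability at most $e^{-cn_1}$ once $c$ is small. ∎

### B.4 Proof of Lemma A.7

Let $q(u)=u^2/(2-u)$, so that $\frac1{2-u}=\frac12+\frac u4+\frac{q(u)}4$. The inequality $1/x\ge2t-t^2x$ with $t=2-\nu$ gives
$$\Big(\mathbb E\frac1{2-a-b}\Big)^{-1}\ge2-\nu+\frac{\nu^2}2-\frac{\nu^3}4-\mathbb E\,q(a+b).$$

The function $q''(u)=8/(2-u)^3$ is convex, so $q''(u)\le1+555u$ on $[0,9/5]$. Integrating twice gives
$$q(a+b)\le q(a)+q(b)+ab+278\,ab(a+b).$$
Furthermore,
$$-\log(1-a)-a-q(a)=\sum_{j\ge2}\Big(\frac1j-2^{1-j}\Big)a^j\ge\frac{a^3}{12},$$
and likewise for $b$.

Put $\mu=\mathbb E(a^3+b^3)$. Independence and Cauchy–Schwarz give $\mathbb E\,ab\le\nu^2/4$ and $\mathbb E\,ab(a+b)\le\nu\,\mathbb E(a^2+b^2)\le\nu^{3/2}\mu^{1/2}$. The expression in the lemma is therefore at least
$$2+\frac{\nu^2}4-\frac{\nu^3}4+\frac\mu{12}-278\,\nu^{3/2}\mu^{1/2}\;\ge\;2+\frac{\nu^2}4-\Big(\frac14+3\cdot278^2\Big)\nu^3\;\ge\;2+\frac{\nu^2}8.\qquad∎$$
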